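# Counting the level sets needed for identifying a bivariate Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract** When bivariate densities are depicted by level sets with prescribed probability contents, one may ask how many sets are needed for the picture to lose no information. We study this question for mixtures of at most $k$ Gaussian components with unknown weights, means and covariance matrices. Each such mixture has at most finitely many exceptional contents, and its level sets at any $2k-1$ other contents determine it within the class. The number $2k-1$ is sharp for every $k$. With contents fixed in advance, $2k-1$ level sets separate the whole class for every choice of contents if $k\le4$ and, for untruncated mixtures, for almost every choice if $k\ge70$. At the other extreme, for $k\ge2$ almost every mixture is determined among all finite mixtures by one level set of any content. Formal statements and proofs are collected in the appendices.

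**Keywords** Bivariate Density Representation; Gaussian Mixture; Identifiability; Level Set; Sparse Polynomial.

## 1 Introduction

A contour plot replaces a bivariate density $f$ by a few sets $C_{\alpha_1},\dots,C_{\alpha_J}$, each labelled by its probability content. Different densities may have contours in common, even within a simple model. Take two Gaussian bumps $\varphi_1,\varphi_2$ of height one with different centres. A product of Gaussian bumps is again a Gaussian bump, so
$$\varphi_1+\varphi_2,\qquad(\varphi_1+\varphi_2)^2,\qquad\varphi_1^3+3\varphi_1\varphi_2+\varphi_2^3$$
are all proportional to Gaussian mixtures. The first two have the same family of contours. The third has a different family, but shares the contour $\varphi_1+\varphi_2=1$ with them.

Delicado and Vieu [7] choose the contents, and their number $J$, by regressing the densities of a sample on their level sets. They test the method on truncated Gaussian mixtures. Our purpose is to answer the exact question underlying this regression: **how many level sets determine a mixture of $k$ Gaussians?** Classical identifiability theory [14] starts from the whole density, and we know of no earlier count of this kind.

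Once finitely many contents, depending on the mixture, are avoided, the worst-case answer is $2k-1$. It is attained by mixtures whose contours are concentric homothetic ellipses. For these the count is a classical Chebyshev system argument [9]. The difficulty is to show that no other mixture is worse, since the coincidences displayed above have analogues of arbitrarily high degree.

The route has two steps. First, Ax's theorem [3] turns a common contour into a common level hypersurface of two polynomials, each with at most $k$ terms. Wang [13] introduced the combination of Ax's theorem with curve selection for Gaussian mixtures, to prove that homoscedastic mixtures have finitely many modes; see [2] and [10] for the heteroscedastic case. Recovering a function from a contour through irreducibility is an older idea from signal processing [5].

Second, we bound the number of common hypersurfaces. The closest work concerns polynomial maps between spheres, from which the cubic above is taken [6]. Al Helal, Lebl and Nandi [1] prove that a polynomial map of degree at most $m$ sending $m$ centred spheres to centred spheres does so for all of them. In our setting this corresponds to one polynomial being linear, and the bound depends on the degree of the other, which $k$ does not control. We use an interpolation step like theirs, but allow both polynomials to be nonlinear and obtain bounds in the number of terms alone.

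Section 2 deals with a single level set and Section 3 with several. Section 4 draws a consequence for the models simulated in [7]. The theorems are stated in Appendices A and B and proved in Appendix C.

## 2 Identification from a single level set

### 2.1 Some notation

Let $\mathcal Q$ be the five-dimensional space of real polynomials on $\mathbb R^2$ of degree at most two without constant term. The $N(\mu,\Sigma)$ density is proportional to $e^{a(x)}$, where
$$a(x)=-\tfrac12x^\top\Sigma^{-1}x+x^\top\Sigma^{-1}\mu\in\mathcal Q .$$
We call $a$ its *exponent*.

To allow for truncation, fix a nonempty connected open set $\Omega\subset\mathbb R^2$. The class $\mathcal M_k$ consists of the probability densities on $\Omega$ of the form
$$f=\sum_{a\in A}w_ae^{a},\qquad w_a>0,$$
where $A$ is a set of at most $k$ exponents. We call $f$ *elliptical* if its exponents are all multiples of one of them. This means that the components have a common mean and proportional covariance matrices.

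Level curves of $f$ are Lebesgue null. Hence for each $\alpha\in(0,1)$ there is a unique threshold $c>0$ such that
$$C_\alpha(f)=\{x\in\Omega:f(x)>c\}\quad\text{satisfies}\quad\int_{C_\alpha(f)}f=\alpha .$$
Two mixtures *agree at* $\alpha$ if their sets $C_\alpha$ coincide up to a null set. Their thresholds are not observed and may differ. Contents in a list are always taken to be distinct.

### 2.2 Generic mixtures

The examples of the Introduction rely on products of components, that is, on sums of exponents. Suppose that $f$ is not elliptical and that its own exponents satisfy no integer relation. Other mixtures still share contours with $f$, but none of them gives the enclosed set the same probability. Thus one level set determines $f$, however many components a competitor has (Theorem 1).

## 3 Using more than one level set

### 3.1 The number of level sets for a given sample

The main result, Theorem 2, puts no restriction on the exponents. It attaches to every $f\in\mathcal M_k$ a finite set $E(f)$ such that any $2k-1$ contents outside $E(f)$ determine $f$ in $\mathcal M_k$. Given a sample $f_1,\dots,f_N\in\mathcal M_k$, any $2k-1$ common contents outside the finite set $\bigcup_iE(f_i)$ therefore depict the whole sample without loss.

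Fewer will not do. An elliptical mixture with exactly $k$ components is not determined by $2k-2$ level sets, however they are chosen.

### 3.2 Contents fixed in advance

One may also ask for contents that work simultaneously for all of $\mathcal M_k$. Theorem 3 shows that $2k-1$ is still the exact number for every choice of contents when $k\le4$, and for almost every choice when $\Omega=\mathbb R^2$ and $k\ge70$. It gives explicit larger bounds in the remaining cases.

## 4 What about the simulated samples?

The seven models in Section 5 of [7] generate mixtures of two Gaussians with different means, truncated to a square. By Theorem 1, the map $f\mapsto C_\alpha(f)$ is injective on each model, for every $\alpha$. It is also continuous from the uniform distance to the symmetric difference distance, because level curves are null. The parameters range over a compact set, so the inverse map is continuous.

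Consequently, in these models the regression of the density on one level set has zero error for every $\alpha$. Condition (A.1) of [7], which postulates a unique content with strictly smallest error variance, does not hold there. The contents selected in those simulations are the ones at which the estimator predicts best from a finite sample, but every content carries complete information.

## 5 Conclusions

Outside finitely many contents, a mixture in $\mathcal M_k$ needs at most $2k-1$ level sets, and some mixtures need all of them. Generic mixtures with $k\ge2$ need only one. These are exact identifiability statements and give no rates for estimated level sets. We have not settled whether the exceptional contents can be dispensed with when $k\ge5$.

## A Theory for Section 2

### Main theoretical result

**Theorem 1** *Let $f\in\mathcal M_k$ be non-elliptical, with exponents linearly independent over $\mathbb Z$. If $g\in\bigcup_l\mathcal M_l$ agrees with $f$ at one content, then $g=f$.*

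### Commented assumptions

For $k\ge2$ the hypotheses exclude a Lebesgue null set of parameters. For two components, being non-elliptical already implies independence.

## B Theory for Section 3

### Identifiability of a given mixture

**Theorem 2** *Let $f\in\mathcal M_k$.*

*i) If $f$ is elliptical, any $g\in\mathcal M_k$ agreeing with $f$ at $2k-1$ contents equals $f$.*

*ii) If $f$ is not elliptical, there is a finite set $E(f)\subset(0,1)$ such that any $g\in\mathcal M_k$ agreeing with $f$ at $k$ contents outside $E(f)$ equals $f$.*

*iii) If $f$ is elliptical with exactly $k$ components, then for any $2k-2$ contents there is a continuum of members of $\mathcal M_k$ agreeing with $f$ at all of them.*

For elliptical $f$ we put $E(f)=\emptyset$.

### Identifiability of the whole class

Say that a list of contents *separates* $\mathcal M_k$ if no two distinct members agree at all of them. By Theorem 2 iii), this requires at least $2k-1$ contents.

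**Theorem 3** *i) If $J\ge\max\{2k-1,\lfloor(k^2-1)/2\rfloor\}$, every list of $J$ contents separates $\mathcal M_k$. For $k\le4$ this bound equals $2k-1$.*

*ii) Let $\Omega=\mathbb R^2$. Suppose that $k\ge70$ and $J\ge2k-1$, or that $k<70$ and $J\ge k+10\sqrt k$. Then Lebesgue almost every list in $(0,1)^J$ separates $\mathcal M_k$.*

## C Proofs

### Results used

**(T1)** Let $y_1,\dots,y_m$, $m\ge1$, be real analytic on an interval, with no nontrivial integer combination constant. Then $\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree at least $m+1$ over $\mathbb C$ [3].

**(T2)** A nonzero function $\sum_ip_i(s)e^{\lambda_is}$, with real polynomials $p_i$ and distinct real $\lambda_i$, has at most $\sum_i(\deg p_i+1)-1$ real zeros [9].

**(T3)** Every nonconstant $F\in\mathbb C[X_1,\dots,X_r]$ can be written $F=P(H)$, where $P$ is a univariate polynomial and the polynomial $H-h$ is irreducible for all but finitely many $h\in\mathbb C$ (Bertini–Krull; see [11, Section 3.3]).

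**(T4)** A nonconstant regular function on a smooth irreducible complex variety is, outside finitely many values, a submersion and a locally trivial topological fibration [12].

**(T5)** The volume of the members of a globally subanalytic family of bounded sets is a function of the parameters that is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [4]. Definable maps do not increase dimension.

### Lifting a pair of mixtures

Let $f=\sum_{a\in A}w_ae^a$ and $g=\sum_{b\in B}v_be^b$. The group $\Lambda\subset\mathcal Q$ generated by $A\cup B$ is free of some rank $r$. A basis $q=(q_1,\dots,q_r)$ identifies it with $\mathbb Z^r$.

We choose the basis so that all elements of $A\cup B$ have positive coordinates. To see that this is possible, note that minus the Laplacian is a linear form positive on every exponent. So the open cone of linear forms on $\mathbb R^r$ positive on $A\cup B$ is nonempty. Take a primitive integer form in this cone, complete it to a basis of the dual lattice, and add large multiples of it to the other basis elements.

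Then $f=F\circ q$ and $g=G\circ q$, where
$$F(t)=\sum_{a\in A}w_ae^{a\cdot t},\qquad G(t)=\sum_{b\in B}v_be^{b\cdot t},\qquad t\in\mathbb R^r .$$
We also regard $F$ and $G$ as polynomials without constant term in the variables $X_i=e^{t_i}$.

Along each line of direction $\tau=(1,\dots,1)$, both functions increase from $0$ to $\infty$ with positive derivative. Hence, for $u>0$,
$$\Gamma_u=\{t\in\mathbb R^r:F(t)=u\}$$
is an analytic graph over $\tau^\perp$, and so is connected. The real points of a complex algebraic set of dimension at most $r-2$ have dimension at most $r-2$. This gives:

**(D)** An irreducible polynomial vanishing on $\Gamma_u$ divides every polynomial vanishing on $\Gamma_u$.

**Lemma 4** *Suppose that $f$ and $g$ agree at some content, with thresholds $c$ and $c'$. If either is elliptical, all exponents of both are multiples of a single exponent. Otherwise $\Gamma_c=\{G=c'\}$ and $\{F\le c\}=\{G\le c'\}$ in $\mathbb R^r$.*

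*Proof.* The two level sets are open and equal almost everywhere, so they have the same closure in $\Omega$. The boundary of this closure lies in $\{f=c,\ g=c'\}$. It disconnects $\Omega$, so it has an accumulation point in $\Omega$. Analytic curve selection gives a nonconstant analytic arc $x(s)$ on which $f=c$ and $g=c'$.

Let $\Lambda_0$ be the subgroup of elements of $\Lambda$ that are constant on the arc. If $f$ or $g$ is elliptical, then $\Lambda_0\ne0$.

*Case $\Lambda_0\ne0$.* The arc lies on an algebraic curve, so $\mathbb C(x_1(s),x_2(s))$ has transcendence degree one. The group $\Lambda/\Lambda_0$ is free. Let $y_1,\dots,y_m$ be the restrictions to the arc of representatives of a basis, where possibly $m=0$. By (T1), the functions $e^{y_i}$ are algebraically independent.

On the arc, $f$ is a constant Laurent polynomial in these functions with positive coefficients. No cancellation is possible, so $A\subset\Lambda_0$. Likewise $B\subset\Lambda_0$.

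Fix $a_0\in A$. The arc lies on an ellipse $a_0=\text{const}$, and an element of $\mathcal Q$ constant on an arc of this ellipse is a multiple of $a_0$. This gives the first conclusion.

*Case $\Lambda_0=0$.* Apply (T1) to $y_i=q_i(x(s))$, $i\le r$. The field generated by the $y_i$ has transcendence degree at most two. Hence the Zariski closure $Z$ of the arc $(e^{y_1},\dots,e^{y_r})$ has dimension at least $r-1$. It is irreducible because the arc is analytic, and it lies in the complex set $\{F=c,\ G=c'\}$.

Near a point of the arc, the complex hypersurface $\{F=c\}$ is a connected manifold of dimension $r-1$, so it coincides there with $Z$. Thus $G=c'$ on a nonempty open part of $\Gamma_c$, and by analyticity on all of it. Monotonicity in the direction $\tau$ gives both equalities. ∎

**Lemma 5** *Suppose that $f$ and $g$ are non-elliptical and agree at some content.*

*a) The sets $A$ and $B$ generate the same convex cone $K\subset\mathbb R^r$, which is pointed and has dimension $r\ge2$. In particular, each extreme ray of $K$ meets both $A$ and $B$.*

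*b) If a nonzero real exponential sum $W$ on $\mathbb R^r$ with $N$ terms vanishes on $m$ distinct hypersurfaces $\Gamma_u$, then $2m\le N-1$.*

*Proof.* a) A half-line of direction $\eta$ starting in $\{F\le c\}$ stays in that set exactly when $a\cdot\eta\le0$ for all $a\in A$. By Lemma 4, $A$ and $B$ therefore have the same polar cone, and so generate the same cone. This cone lies in the positive orthant and spans $\mathbb R^r$. Since $f$ is not elliptical, $A$ contains two linearly independent vectors $a,a'$.

b) Choose $\eta$ with $a\cdot\eta>0>a'\cdot\eta$. Choose $t$ with $W(t)\neq0$ and with $F(t)$ below all $m$ levels. On the line $t+\mathbb R\eta$, the function $F$ tends to infinity at both ends. The line thus meets each hypersurface twice, and (T2) applies. ∎

Call $F$ and $G$ *dependent* if $dF\wedge dG\equiv0$.

**Lemma 6** *Let $f\ne g$ in $\mathcal M_k$ agree at $J\ge1$ contents. If they are elliptical, then $J\le2k-2$. If they are non-elliptical and $F,G$ are dependent, then $J\le k-2$.*

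*Proof.* In both cases $g=\Phi\circ f$ with $\Phi$ continuous on $(0,\infty)$. In the first case, Lemma 4 gives $f=F_0(a_0)$ and $g=G_0(a_0)$ for increasing univariate exponential sums $F_0,G_0$, and $\Phi=G_0\circ F_0^{-1}$. In the second case, $G$ is constant on each connected hypersurface $\Gamma_u$, so $G=\Phi\circ F$.

The thresholds of $f$ cut $(0,\infty)$ into $J+1$ open intervals. For each such interval $I$, the set $\{f\in I\}$ has the same positive probability under $f$ and $g$. So $\Phi(f)-f$ integrates to zero over that set, and $\Phi$ has a fixed point in $I$.

In the first case $G_0-F_0$ has $J+1$ zeros and at most $2k$ terms, so $J+1\le2k-1$ by (T2). In the second case $G-F$ vanishes on $J+1$ hypersurfaces $\Gamma_u$, so $2(J+1)\le2k-1$ by Lemma 5. ∎

Write $F=P(H)$ as in (T3), normalised by $H(0)=0$, so that $P(0)=0$. Call a value $c$ *ordinary* for $F$ if $H-h$ is irreducible for every root $h$ of $P-c$, and *special* otherwise. Equivalently, $c$ is ordinary when the number of irreducible factors of $F-c$, counted with multiplicity, takes its minimum value $\deg P$.

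The lattice $\Lambda$, and hence this notion, depends on the competitor $g$. The next lemma gives one exceptional set for all competitors.

**Lemma 7** *There is a finite set $S(f)$, depending only on $f$, such that every $c\notin S(f)$ is ordinary for $F$, whatever $g$ is.*

*Proof.* Let $\Lambda_A$ be the group generated by $A$. The function $F$ on $T=\operatorname{Hom}(\Lambda,\mathbb C^*)=(\mathbb C^*)^r$ is pulled back from a function on $T_A=\operatorname{Hom}(\Lambda_A,\mathbb C^*)$ that depends only on $f$. Let $S(f)$ consist of $0$ and the exceptional values given by (T4) on $T_A$.

The restriction map $T\to T_A$ is a surjective homomorphism of Lie groups, hence a submersion and a fibre bundle. A bundle over the product of a disc and a manifold is a product with that disc. So $F:T\to\mathbb C$ is also a submersion and locally trivial over the connected set $\mathbb C\setminus S(f)$. Its fibres there all have the same number of connected components. By (T3), this number is $\deg P$.

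Let $c\notin S(f)$. Each root $h$ of $P-c$ is nonzero, so $H-h$ has a nonzero constant term and every component of its zero set meets $T$. Since $dF=P'(H)\,dH$ does not vanish on the fibre, the roots are simple and the hypersurfaces $\{H=h\}\cap T$ are smooth and reduced.

These $\deg P$ disjoint nonempty closed sets have $\deg P$ connected components in total. Each is therefore connected, so $H-h$ is irreducible. ∎

### Proof of Theorem 1

By Lemma 4, $g$ is not elliptical. By Lemma 5 and the independence hypothesis, $A$ is a basis of $\mathbb R^r$, and there is an integer $N\ge1$ such that every $b\in B$ has the form $b=\sum_an_a(b)\,a/N$ with nonnegative integers $n_a(b)$.

Use the coordinates $Y_a=e^{a\cdot t/N}$. Then $G$ is a polynomial with positive coefficients, and
$$F-c=\sum_aw_aY_a^N-c .$$
This Fermat polynomial is irreducible because $r\ge2$. By (D), which holds equally in these coordinates, it divides $G-c'$.

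Take a positive point $Y$ with $F(Y)=c$, and multiply one coordinate $Y_a$ by $e^{2\pi i/N}$. The value of $F$ is unchanged, so the value of $G$ remains $c'$. All terms of $G(Y)$ are positive and their moduli are unchanged, so each term is unchanged. Hence $N$ divides every $n_a(b)$, and every $b\in B$ is a nonempty sum of elements of $A$.

Choose $\eta$ with $a\cdot\eta=1$ for all $a\in A$. Then $b\cdot\eta\ge1$ for all $b\in B$. For $t\in\Gamma_c$ we have $F(t+s\eta)=ce^s$, while $G(t+s\eta)$ is at least $c'e^s$ for $s\ge0$ and at most $c'e^s$ for $s\le0$. These lines cover $\mathbb R^r$.

With $\lambda=c'/c$, the function $g-\lambda f$ is thus nonnegative on $C_\alpha(f)$ and nonpositive on its complement. Its integrals over these two sets are $\alpha(1-\lambda)$ and $(1-\alpha)(1-\lambda)$. So $\lambda=1$, both integrals vanish, and $g=f$. ∎

### Proof of Theorem 2

Part i) follows from Lemmas 4 and 6.

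*Part ii).* Let $E(f)$ be the finite set of contents whose thresholds lie in $S(f)$. Suppose that $g\in\mathcal M_k$, $g\ne f$, agrees with $f$ at $k$ contents outside $E(f)$, with thresholds $c_j$ and $c_j'$.

On the connected set $\Gamma_{c_j}$, the polynomial $H$ takes values in the finite set $P^{-1}(c_j)$, so it equals a constant $h_j$. The $h_j$ are distinct and nonzero. By Lemmas 4 and 7 and (D), $H-h_j$ divides $G-c_j'$.

Let $L$ be the polynomial of degree less than $k$ with $L(h_j)=c_j'$ for all $j$. The $H-h_j$ are pairwise coprime, so
$$G=L(H)+R\prod_{j=1}^k(H-h_j)\tag{C.1}$$
for some polynomial $R$. If $R=0$, then $F$ and $G$ are dependent, contrary to Lemma 6. Thus $R\ne0$. We show that $G$ then has more than $k$ terms.

Let $\Delta$ be the convex hull of $0$ and the exponent vectors of $H$. It is the Newton polytope of $H-h$ for every $h\ne0$. Newton polytopes add under multiplication, so the Newton polytope of $F-c_1$ is $(\deg P)\Delta$. Hence $\Delta$ generates the cone $K$.

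It follows that all exponent vectors of $G-L(H)$ lie in $K$. The product $\prod_j(H-h_j)$ has a nonzero constant term, so by (C.1) the exponent vectors of $R$ also lie in $K$. Fix one of them, $m$.

There is a facet of $\Delta$ whose outer normal $\omega$ satisfies
$$n:=\max_{u\in\Delta}\omega\cdot u>0,\qquad\omega\cdot m\ge0 .$$
If $m\ne0$, take a facet through which the ray $\mathbb R_+m$ leaves $\Delta$. If $m=0$, take any facet not containing $0$.

Give the monomial $X^u$ the weight $\omega\cdot u$, and let the subscript $\omega$ denote the part of largest weight. In (C.1), the terms of $L(H)$ have weight at most $(k-1)n$, while the second summand has largest weight at least $kn$. Therefore
$$G_\omega=R_\omega H_\omega^{\,k}.$$

The facet has dimension $r-1\ge1$ and avoids $0$. So $H_\omega$ is not a monomial, and it vanishes at some $z\in(\mathbb C^*)^r$. Choose $\eta\in\mathbb R^r$ with the numbers $b\cdot\eta$, $b\in B$, distinct. The function
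$$s\longmapsto G_\omega(z_1e^{s\eta_1},\dots,z_re^{s\eta_r})$$
is a sum of between one and $k$ distinct exponentials with nonzero coefficients, and it vanishes to order at least $k$ at $0$. This contradicts the invertibility of Vandermonde matrices. (This last step is the classical lemma of Hajós.)

*Part iii).* The case $k=1$ is trivial, so let $k\ge2$. Write $f=\sum_{i=1}^kw_ie^{\lambda_ia_0}$ with distinct $\lambda_i>0$. The given level sets have the form $\{a_0>s_j\}\cap\Omega$, and they cut $\Omega$ into $2k-1$ shells of positive measure.

Keep the shells fixed. Let $\Psi$ be the smooth map sending the parameters $(w_i,\lambda_i)_{i\le k}\in(0,\infty)^{2k}$ to the $2k-1$ integrals of $\sum_iw_ie^{\lambda_ia_0}$ over them.

A vector in the kernel of $d\Psi$ at the parameters of $f$ gives a function
$$D(s)=\sum_i(\dot w_i+w_i\dot\lambda_is)e^{\lambda_is}$$
such that $D(a_0)$ integrates to zero over each shell. So $D$ vanishes in each of the $2k-1$ open intervals cut out by the $s_j$. If the kernel had dimension at least two, some nonzero $D$ would also vanish at $s_1$. It would then have $2k$ zeros, contrary to (T2).

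Thus $d\Psi$ is onto, and the fibre of $\Psi$ through $f$ is locally a curve. Its points give distinct densities. Each is an increasing function of $a_0$ and gives the same probabilities as $f$ to the shells, so each agrees with $f$ at the given contents. ∎

### Proof of Theorem 3

In all cases $J\ge2k-1$. Suppose that $f\ne g$ in $\mathcal M_k$ agree at $J$ contents, with thresholds $c_1>\dots>c_J$ and $c_1'>\dots>c_J'$. By Lemmas 4 and 6, both are non-elliptical, so $k\ge2$, and $F,G$ are not dependent.

*Part i).* Some minor
$$W=\partial_iF\,\partial_lG-\partial_lF\,\partial_iG=\sum_{a,b}w_av_b(a_ib_l-a_lb_i)e^{(a+b)\cdot t}$$
is nonzero. It vanishes on every $\Gamma_{c_j}$, where both gradients are normal to the same hypersurface.

Pairs $(a,b)$ lying on a common extreme ray contribute nothing, and by Lemma 5 a) there are at least two such pairs. So $W$ has at most $k^2-2$ terms. Lemma 5 b) gives $2J\le k^2-3$, contrary to the hypothesis.

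*Part ii).* We show that the lists of contents arising from such pairs form a null set.

*Step 1: the rank satisfies $r(r+3)\le4k$.* Let $\sigma$ be a two-dimensional face of $K$. Let $F_\sigma,G_\sigma$ be the sums of the terms with exponents in $\sigma$. Choose a linear form $\eta$ vanishing on $\sigma$ and positive on $K\setminus\sigma$.

As $N\to\infty$, we have $F(t-N\eta)\to F_\sigma(t)$ and $G(t-N\eta)\to G_\sigma(t)$. All these functions increase strictly from $0$ to $\infty$ along each line of direction $\tau$, so the points where they cross a given level converge. Lemma 4 therefore gives $\{F_\sigma=c_j\}=\{G_\sigma=c_j'\}$.

Suppose that the relative interior of $\sigma$ contains no element of $A\cup B$. Let $u$ and $v$ be the sums of the terms of $F$ on the two rays of $\sigma$. They vary independently over $(0,\infty)$, and
$$F_\sigma=u+v,\qquad G_\sigma=\phi(u)+\psi(v),$$
where $\phi,\psi$ are analytic on $(0,\infty)$ and tend to $0$ at $0$.

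Differentiating $\phi(u)+\psi(c_j-u)=c_j'$ gives $\phi'(u)=\psi'(c_j-u)$ for $0<u<c_j$. Using $j=1,2$, we get $\phi'(u+c_1-c_2)=\phi'(u)$ for $0<u<c_2$, and by analyticity for all $u>0$.

As a function of the coordinate along the ray, $\phi'$ is a ratio of exponential sums with positive coefficients. It therefore has a limit in $[0,\infty]$ as $u\to\infty$. Being periodic, it is a constant $\lambda$. Then $\psi'=\lambda$ on $(0,c_1)$, and $c_j'=\lambda c_j$ for all $j$.

The nonzero sum $G-\lambda F$ thus vanishes on all $\Gamma_{c_j}$. Lemma 5 b) gives $2J\le2k-1$, a contradiction.

Hence every two-dimensional face has an element of $A\cup B$ in its relative interior. A pointed polyhedral cone of dimension $r$ has at least $r$ extreme rays and at least $\binom r2$ such faces. Therefore
$$2k\ge|A|+|B|\ge2r+\binom r2=\frac{r(r+3)}2 .$$

*Step 2: for one of the two mixtures, all thresholds are special.* Write $F=P(H)$ and $G=\tilde P(\tilde H)$ as in (T3). On $\Gamma_{c_j}$, the polynomials $H$ and $\tilde H$ equal constants $h_j$ and $\tilde h_j$.

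If some $c_i$ is ordinary for $F$, then (D) shows that $H-h_i$ divides $\tilde H-\tilde h_i$. If also some $c_j'$ is ordinary for $G$, then in the same way $\deg\tilde H\le\deg H$. So $\tilde H$ is an affine function of $H$, and $F,G$ are dependent, a contradiction.

Exchanging $f$ and $g$ if necessary, we may assume that every $c_j$ is special for $F$.

*Step 3: counting parameters.* There are countably many possibilities for $r$ and $A\subset\mathbb N^r$, so fix them. The contents are determined by $q\in\mathcal Q^r$, the weights $w$ and the thresholds through
$$\alpha_j=\int_{\{F\circ q>c_j\}}F\circ q\ \Big/\int_{\mathbb R^2}F\circ q .\tag{C.2}$$

This expression is invariant under a common rescaling of the weights and thresholds. It is also invariant under invertible affine changes of $x$. The constants that such a change adds to the $q_i$ are absorbed by rescaling the variables $X_i$, which preserves special values.

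Fix linearly independent $a,a'\in A$. By an affine change we arrange that $\sum_ia_iq_i=-|x|^2/2$. By a further rotation, $\sum_ia_i'q_i$ has no $x_1x_2$ term. So $q$ lies in an affine space of dimension $5r-6$. By rescaling, we also arrange that $w_a=1$.

For polynomials of bounded degree, being a product of at least a given number of nonconstant factors is a constructible condition. Hence "$c$ is special for $F$" is a semialgebraic condition on $(w,c)$. By (T3), it holds for finitely many $c$ at each $w$. So $(q,w,c_1,\dots,c_J)$ lies in a semialgebraic set of dimension at most
$$(5r-6)+(k-1)=5r+k-7 .$$

Cover the open set of admissible parameters by countably many compact boxes contained in it. On each box, the sets $\{F\circ q>c_j\}$ lie in a fixed disc. The numerators in (C.2) are then volumes in a globally subanalytic family, and the denominator is an explicit sum of Gaussian integrals. By (T5), the resulting lists of contents form a definable set of dimension at most $5r+k-7$. This set is null whenever $J\ge5r+k-6$.

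Step 1 gives $r<2\sqrt k$, so $J\ge k+10\sqrt k$ suffices. Finally, let $k\ge70$. If $r\le15$, then $5r-5\le70\le k$. If $r\ge16$, then $5r-5\le r(r+3)/4\le k$. In both cases $5r+k-6\le2k-1\le J$. ∎

## References

1. Al Helal, A., Lebl, J. and Nandi, A.K. (2024). Proper maps of ball complements & differences and rational sphere maps. arXiv:2401.06364.
2. Améndola, C. and Rodriguez, J.I. (2026). A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.
3. Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.*, **93**, 252–268.
4. Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, **44**, 884–888.
5. Curtis, S.R. and Oppenheim, A.V. (1987). Reconstruction of multidimensional signals from zero crossings. *J. Opt. Soc. Amer. A*, **4**, 221–231.
6. D'Angelo, J.P. (1993). *Several Complex Variables and the Geometry of Real Hypersurfaces.* CRC Press, Boca Raton.
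7. Delicado, P. and Vieu, P. (2017). Choosing the most relevant level sets for depicting a sample of densities. *Comput. Statist.*, **32**, 1083–1113.
8. van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.*, **85**, 19–56. (Source for the o-minimality in (T5).)
9. Karlin, S. and Studden, W.J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience, New York.
10. Okuno, A. (2026). Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334.
11. Schinzel, A. (2000). *Polynomials with Special Regard to Reducibility.* Cambridge University Press.
12. Verdier, J.-L. (1976). Stratifications de Whitney et théorème de Bertini–Sard. *Invent. Math.*, **36**, 295–312.
13. Wang, H. (2026). On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE. arXiv:2608.16675.
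14. Yakowitz, S.J. and Spragins, J.D. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.*, **39**, 209–214.
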